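\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\diff{\,\mathrm{d}}
\def\ad{\operatorname{ad}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Forgetting Threshold for Bounded Inputs in Adaptive Iterative Learning Control With Constant-Rank Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spacecraft that repeats a maneuver should learn the required force and torque without demanding ever larger peaks from its actuators. Adaptive iterative learning control (ILC) is designed for such tasks, but its standard analysis bounds only the energy of the input. Two questions remain: (i) can the peaks actually diverge, and (ii) can the ideal input be learned uniformly without a known bound on the uncertainty? We answer both for locally Lipschitz error systems with matched, iteration-invariant, time-varying parameters, exact resetting, and a smooth, radially unbounded Lyapunov function with a nondegenerate minimum. Let the classical pointwise law multiply its previous estimate by $k/(k+\alpha)$ at iteration $k$. If $\alpha>1/2$ and the regressor has constant rank along the reference, then all signals are uniformly bounded for every bounded parameter, and the tracking error vanishes. For continuous parameters, the input also converges to the ideal input, uniformly away from the initial instant. If $0\leqslant\alpha\leqslant1/2$, which includes the classical law, then in every such system whose regressor does not vanish along the reference, the input is unbounded for a residual set of continuous parameters. With a vanishing regressor, the classical law can diverge even for a constant unknown mass and an infinitely smooth reference. A projection with a self-adjusting radius gives boundedness and tracking without any rank condition. The results apply to spacecraft position and attitude tracking.
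\end{abstract}

\begin{IEEEkeywords}
Adaptive iterative learning control (ILC), uniform boundedness, forgetting factor, Ces\`aro means, spacecraft tracking.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Rendezvous, docking, and robotic manipulation require a mechanical system to follow a prescribed motion over a finite interval. Thrusters and motors are limited in amplitude. A controller for these tasks therefore has to keep the peak of its input bounded, and a bound on the input energy does not ensure this.

When the task is repeated, iterative learning control (ILC) improves each trial with data from earlier ones \cite{akm:84,bta:06}. Adaptive ILC does so by updating an estimate of an unknown time-varying parameter separately at each instant \cite{xt:02,t:04}. A composite energy function shows that the tracking error vanishes and that the estimates are bounded in $L^2$. Uniform bounds have needed more structure. One can saturate the estimate at a known bound \cite{dzdc:02}, or adapt along the time axis when the parameter is constant \cite{fr:00,tc:07}. A constant forgetting factor \cite{hfpm:92} improves robustness but leaves a tracking error. Recently, Zhang, Meng, and Tan \cite{zmt:26} obtained uniform bounds for spacecraft tracking without prior bounds, using a segment-based dynamic projection. Their estimate is the scalar gain of a discontinuous relay, and their proof uses the fact that this gain only increases.

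This leaves two basic questions. (i) The motivation in \cite{zmt:26} is that classical adaptive ILC cannot guarantee bounded inputs. Is this a weakness of the energy argument, or does the law really diverge? We know of no diverging example in the adaptive ILC literature. (ii) Can a continuous controller learn the signed, vector-valued input itself, with bounded peaks and no prior bound?

We answer both questions for the error systems of Assumptions \ref{ass:reset} and \ref{ass:model}. These have exact resetting, a bounded iteration-invariant matched parameter, locally Lipschitz dynamics, and a smooth Lyapunov function with a nondegenerate minimum. We study the classical law with the forgetting factor $k/(k+\alpha)$, so that $\alpha=0$ is the classical law itself. There are three contributions.

\begin{enumerate}
\item Uniform learning above the threshold: Let $\alpha>1/2$ and let the regressor have constant rank along the reference. Then all signals are uniformly bounded and the tracking error vanishes. For continuous parameters, the input converges to the ideal input uniformly away from $t=0$ (Theorem \ref{thm:pos}). The learning gain and the size of the parameter are arbitrary.
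\item Divergence at and below the threshold: Let $\alpha\leqslant1/2$. In every system whose regressor does not vanish along the reference, a residual set of continuous parameters makes the input unbounded on a dense set of instants (Theorem \ref{thm:neg}).
\item Regressors that lose rank: The classical law can then diverge with a constant parameter and $C^\infty$ data, and no value of $\alpha$ guarantees bounded estimates (Theorem \ref{thm:smooth}). A projection with a self-adjusting radius restores boundedness and keeps perfect tracking (Theorem \ref{thm:proj}).
\end{enumerate}

The closest mathematical precedent is due to Hille \cite{h:45}. For the integration operator $\mathcal V$, he used Laguerre polynomials to show that the powers of $I-\mathcal V$ are unbounded in the supremum norm, although their Ces\`aro means of order greater than $1/2$ converge strongly. The powers grow like $k^{1/4}$; see also \cite{msz:05}. For a scalar integrator with a constant regressor, our threshold is essentially Hille's. What is new is that it holds globally for nonlinear, time-varying, multivariable learning systems. In those systems there is no explicit kernel, and the modified iterates are not averages of the classical ones. Vanishing forgetting has the form of Halpern's iteration \cite{h:67}, whose theory concerns nonexpansive maps. Our nonlinear comparison borrows the relative energy idea of \cite{d:79}.

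Section \ref{sec:pre} develops estimates for linear learning loops. Section \ref{sec:dyn} describes the error dynamics and the objectives. Section \ref{sec:main} contains the learning laws and the four theorems. Section \ref{sec:sc} verifies the hypotheses for a rigid spacecraft, and Section \ref{sec:con} concludes. The lemmas are proved in the appendices.

{\it Notations:} The iteration index is $k\in\{0,1,\ldots\}$, and $\kappa\triangleq k+1$ throughout. We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and $L^2$ norms on $[0,T]$, and $s_+=\max\{s,0\}$. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line but never depend on the iteration. Differential relations hold almost everywhere. A subset of a complete metric space is \emph{residual} if it contains a countable intersection of open dense sets. Such a set is dense by Baire's theorem.

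\section{Ces\`aro Weights and Linear Learning Loops}\label{sec:pre}

This section introduces the weights behind the forgetting factor and three lemmas on a linear loop. The nonlinear system will later be compared with this loop.

\subsection{Ces\`aro Weights and Laguerre Functions}

For $\alpha\geqslant0$, let $a_{-1}=0$ and
\begin{equation}\label{eq:weights}
a_k\triangleq\binom{k+\alpha}{k},\qquad q_k\triangleq\frac{a_{k-1}}{a_k}.
\end{equation}
Thus $q_0=0$ and $q_k=k/(k+\alpha)$ for $k\geqslant1$. The weights are nondecreasing, and $a_k\sim\kappa^\alpha/\Gamma(\alpha+1)$. With $\lambda\triangleq1/(1-z)$ and $|z|<1$, we have $\sum_ka_kz^k=\lambda^{\alpha+1}$.

Let $\ell_k^\beta(s)\triangleq e^{-s}L_k^{(\beta)}(s)$, where $L_k^{(\beta)}$ is the Laguerre polynomial and $\beta>0$, and let $J_\beta$ be the Bessel function. We use three classical formulas \cite[(5.1.9), Theorems 8.1.3 and 8.22.1]{s:75}:
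\begin{gather}
\sum_{k\geqslant0}\ell_k^\beta(s)z^k=\lambda^{\beta+1}e^{-\lambda s},\label{eq:gen}\\
\lim_{k\to\infty}\kappa^{-\beta}\ell_k^\beta(s/\kappa)=\mathcal B_\beta(s)\triangleq s^{-\beta/2}J_\beta(2\sqrt s),\label{eq:mh}\\
\ell_k^1(s)=\frac{k^{1/4}\cos(2\sqrt{ks}-3\pi/4)}{\sqrt\pi\,e^{s/2}s^{3/4}}+O(k^{-1/4}).\label{eq:fejer}
\end{gather}
Formula \eqref{eq:mh} is uniform for bounded $s\geqslant0$, with $\mathcal B_\beta(0)>0$. Formula \eqref{eq:fejer} is uniform on compact subsets of $(0,\infty)$.

\subsection{Linear Learning Loops}

Let $G(t)$ be a symmetric positive definite matrix that is Lipschitz on $[0,T]$. For a bounded measurable target $w$ and bounded measurable perturbations $g_k$ and $h_k$, consider
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot y_k&=G(w-w_k)+g_k,\qquad y_k(0)=0,\\
w_k&=q_kw_{k-1}+y_k+h_k,\qquad w_{-1}=0.
\end{aligned}
\end{equation}
The solution with all $g_k=h_k=0$ is denoted by $(\bar y_k,\bar w_k)$. Let $U(t,\tau)$ be the transition matrix of $\dot Y=-\lambda G(t)Y$, which is holomorphic in $z$. For $\tau\leqslant t$, define kernels $K_k^\beta$ by
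\begin{equation}\label{eq:kernel}
\sum_{k\geqslant0}K_k^\beta(t,\tau)z^k=\lambda^{\beta+1}U(t,\tau).
\end{equation}
If $G$ is a scalar constant $\mu$, then $K_k^\beta=\ell_k^\beta(\mu(t-\tau))$ by \eqref{eq:gen}. The constants in this subsection depend only on $G$, $T$, and the exponents.

\begin{lem}\label{lem:kernel}
Let $\Lambda=\kappa(1+\kappa(t-\tau))^{-1/2}$ and $\varrho=1-1/(2\kappa)$. For $|z|=\varrho$, $\vartheta=\arg z\in[-\pi,\pi]$, and $\beta\geqslant0$,
\begin{equation}\label{eq:circle}
|\lambda^\beta U(t,\tau)|\leqslant C\min\{\Lambda,1/|\vartheta|\}^\beta.
\end{equation}
Moreover,
\begin{align}
\sum_{j\leqslant k}|K_j^\beta(t,\tau)|^2&\leqslant C\Lambda^{2\beta+1}&&\text{if }\beta>-1/2,\label{eq:K2}\\
\max_{j\leqslant k}|K_j^\beta(t,\tau)|&\leqslant C\Lambda^\beta&&\text{if }\beta>0.\label{eq:Kinf}
\end{align}
\end{lem}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

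\begin{lem}\label{lem:pert}
For every $\alpha\geqslant0$,
\begin{gather}
\bar w_k(t)=\frac1{a_k}\int_0^tK_k^{\alpha+1}(t,\tau)G(\tau)w(\tau)\diff\tau,\label{eq:rep}\\
|w_k(t)-\bar w_k(t)|\leqslant C\kappa^{\frac14}t^{\frac34}\mathsf g_k+C(1+\sqrt{\kappa t})\mathsf h_k,\label{eq:pert}
\end{gather}
where
\begin{align*}
\mathsf g_k&\triangleq\frac1{a_k}\sup_{\tau\leqslant t}\Big(\sum_{j\leqslant k}a_j^2|g_j(\tau)|^2\Big)^{1/2},\\
\mathsf h_k&\triangleq\frac1{a_k}\sup_{\tau\leqslant t}\sum_{j\leqslant k}a_j|h_j(\tau)|.
\end{align*}
\end{lem}
\begin{proof}
See Appendix \ref{app:pert}.
\end{proof}

\begin{lem}\label{lem:lin}
Let $1/2<\sigma<\alpha$ and $\sigma\leqslant1$. For all $k$ and $t$,
\begin{align}
\|\bar w_k\|_\infty&\leqslant C\|w\|_\infty,\label{eq:lin1}\\
\|\bar y_k\|_\infty^2&\leqslant C\kappa^{-1/2-\sigma}\|w\|_\infty^2,\label{eq:lin2}\\
\sum_{j\leqslant k}a_j^2|\bar y_j(t)|^2&\leqslant C\kappa^{2\alpha-\sigma}\|w\|_\infty^2.\label{eq:lin3}
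\end{align}
If $w$ is continuous, then $\bar w_k\to w$ uniformly on $[t_0,T]$ for every $t_0\in(0,T)$. If also $w(0)=0$, the convergence is uniform on $[0,T]$.
\end{lem}
\begin{proof}
See Appendix \ref{app:lin}.
\end{proof}

\begin{rem}
These lemmas rest on energy inequalities and Parseval's identity. The matrices $G(t)$ need not commute, and their eigenvalues may cross. The Laguerre formulas are used only to prove divergence.
\end{rem}

\section{Error Dynamics and Control Objectives}\label{sec:dyn}

\subsection{Error Dynamics}

Let $x_k(t)\in\R^n$ be the tracking error, $\theta(t)\in\R^p$ the unknown parameter, and $\hat\theta_k(t)$ its estimate. A certainty-equivalence controller consists of a feedback $u_f$ and a regressor term:
\begin{equation}\label{eq:u}
u_k=u_f(t,x_k)+\Phi(t,x_k)\hat\theta_k.
\end{equation}
For matched uncertainty, the closed loop has the form
\begin{equation}\label{eq:x}
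\dot x_k=f(t,x_k)+B(t,x_k)(\theta-\hat\theta_k),\qquad B=D\Phi,
\end{equation}
where $D(t,x)$ is the input matrix up to sign. Along the reference, we write $B_0(t)\triangleq B(t,0)$. The \emph{ideal input} is
\[
u_d(t)\triangleq u_f(t,0)+\Phi(t,0)\theta(t).
\]
Let $\Pi(t)$ be the orthogonal projection onto the range of $B_0(t)^\top$. Then $\Pi\theta$ is the parameter of least norm that has the same effect as $\theta$ along the reference.

\subsection{Control Objectives}

The first two assumptions describe the setting of the composite energy method \cite{xt:02}, with a smooth and nondegenerate Lyapunov function.

\begin{ass}\label{ass:reset}
For every $k$, $x_k(0)=0$. The parameter $\theta$ is bounded, measurable, and independent of $k$. No bound on it is known.
\end{ass}

\begin{ass}\label{ass:model}
The maps $f$, $u_f$, $D$, and $\Phi$ are locally Lipschitz on $[0,T]\times\R^n$, $f(t,0)=0$, and $D(t,0)$ has full column rank. There is a $C^3$ function $V(t,x)$ with $V(t,0)=0$ and $V(t,x)>0$ for $x\ne0$, which tends to infinity with $|x|$ uniformly in $t$. Its Hessian $P(t)\triangleq\nabla_x^2V(t,0)$ is positive definite, and
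\begin{equation}\label{eq:diss}
\partial_tV+\nabla_xV^\top f\leqslant c_0V
\end{equation}
for some $c_0\geqslant0$.
\end{ass}

Of the four theorems, only Theorem \ref{thm:pos} needs the third assumption.

\begin{ass}\label{ass:rank}
The rank of $B_0(t)$, which equals that of $\Phi(t,0)$, is positive and constant on $[0,T]$.
\end{ass}

\begin{rem}\label{rem:rank}
Assumption \ref{ass:rank} does not require $\theta$ to be identifiable. It holds whenever $\Phi$ contains an identity block, that is, whenever the design estimates an additive disturbance on each input channel.
\end{rem}

We consider three objectives. The first two correspond to those of \cite{zmt:26}.
\begin{enumerate}
\item[(C1)] \textbf{Perfect tracking:} $\|x_k\|_\infty\to0$.
\item[(C2)] \textbf{Uniform boundedness:} The norms $\|x_k\|_\infty$, $\|\hat\theta_k\|_\infty$, and $\|u_k\|_\infty$ are bounded independently of $k$.
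\item[(C3)] \textbf{Uniform learning:} If $\theta$ is continuous, then $u_k\to u_d$ uniformly on $[t_0,T]$ for every $t_0\in(0,T)$.
\end{enumerate}
The initial instant is excluded from (C3) because the error is always zero there, so a pointwise law cannot change $\hat\theta_k(0)$.

\section{Controller Design and Analysis}\label{sec:main}

We first state the learning laws. We then prove convergence above the threshold and divergence at and below it, and finally treat regressors that lose rank.

\subsection{Learning Law Design}

Let $\psi\triangleq B^\top\nabla_xV$ and $\psi_k(t)\triangleq\psi(t,x_k(t))$. For a gain $\gamma>0$ and $\hat\theta_{-1}=0$, the main law is
\begin{equation}\label{eq:law}
\hat\theta_k(t)=q_k\hat\theta_{k-1}(t)+\gamma\psi_k(t),
\end{equation}
with $q_k$ from \eqref{eq:weights}. Equivalently,
\begin{equation}\label{eq:sum}
a_k\hat\theta_k=\gamma\sum_{j\leqslant k}a_j\psi_j.
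\end{equation}
The controller uses only $u_f$, $\Phi$, and $\psi$. It need not know $f$, $D$, or $V$ separately.

\begin{rem}
A constant factor $q_k\equiv q\in[0,1)$ is incompatible with (C1) unless $B_0\theta=0$ almost everywhere. Indeed, (C1) would give $\|\hat\theta_k\|_\infty\to0$, and \eqref{eq:x} would then give $\int_0^tB_0\theta\diff\tau=0$ for all $t$.
\end{rem}

For regressors that lose rank we use a second law. Let $\operatorname{sat}_\rho$ be the projection onto the ball of radius $\rho$ about the origin. With $\gamma_\rho>0$, $\rho_{-1}=0$, and $\hat\theta_{-1}=0$, set
\begin{equation}\label{eq:proj}
\begin{aligned}
\rho_k&=\rho_{k-1}+\gamma_\rho\int_0^T\big(|\hat\theta_{k-1}(t)|-\rho_k\big)_+\diff t,\\
\hat\theta_k(t)&=\operatorname{sat}_{\rho_k}\big(\hat\theta_{k-1}(t)\big)+\gamma\psi_k(t).
\end{aligned}
\end{equation}
The first equation is solved between trials. Its right-hand side is continuous and nonincreasing in $\rho_k$, so it has a unique solution $\rho_k\geqslant\rho_{k-1}$. Moving bounds also appear in \cite{zmt:26} and in expanding truncations \cite{c:02}. Here the radius grows in proportion to the amount that is clipped.

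The usual composite energy argument gives the following bound for \eqref{eq:law}.

\begin{lem}\label{lem:cef}
Let Assumptions \ref{ass:reset} and \ref{ass:model} hold, and let $\alpha\geqslant0$. Every trial of \eqref{eq:x}, \eqref{eq:law} has a unique solution on $[0,T]$, each $\hat\theta_k$ is continuous, and
\begin{equation}\label{eq:cef}
\sum_{j\leqslant k}a_j|x_j(t)|^2\leqslant Ca_k.
\end{equation}
The constant depends on $\theta$ only through an upper bound on $\|\theta\|_\infty$. If $\alpha=0$, then (C1) holds.
\end{lem}
\begin{proof}
See Appendix \ref{app:cef}.
\end{proof}

\subsection{Convergence and Boundedness Analysis}

\begin{thm}\label{thm:pos}
Let Assumptions \ref{ass:reset}--\ref{ass:rank} hold, and apply \eqref{eq:law} with $\gamma>0$ and $\alpha>1/2$. Then (C1)--(C3) are achieved. More precisely, for $1/2<\sigma<\alpha$ with $\sigma\leqslant1$,
\begin{equation}\label{eq:main}
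\|\hat\theta_k\|_\infty\leqslant C,\qquad\sum_{j=k}^{2k}|x_j(t)|^2\leqslant C\kappa^{-\sigma}
\end{equation}
for all $k$ and $t$, where $C$ depends on $\theta$ only through an upper bound on $\|\theta\|_\infty$. If $\theta$ is continuous, then $\hat\theta_k\to\Pi\theta$ uniformly on $[t_0,T]$ for every $t_0\in(0,T)$. If also $B_0(0)\theta(0)=0$, then $\hat\theta_k$ and $u_k$ converge uniformly on $[0,T]$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:cef}, all errors lie in a fixed ball. On this ball, $c|x|^2\leqslant V\leqslant C|x|^2$, $f=O(|x|)$, and
\begin{equation}\label{eq:taylor}
B=B_0+O(|x|),\qquad\psi=B_0^\top Px+O(|x|^2).
\end{equation}

\textbf{\textit{Step 1: Reduction to a perturbed linear loop.}}
By Assumption \ref{ass:rank}, the nonzero eigenvalues of $B_0^\top B_0$ stay away from zero, so $\Pi$ is Lipschitz. Let the columns of $N(0)$ be an orthonormal basis of the range of $\Pi(0)$, and solve $\dot N=\dot\Pi N$. This is Kato's transport of a frame \cite{k:76}. Since $\Pi\dot\Pi\Pi=0$, it preserves $\Pi N=N$ and $N^\top N=I$. Thus $N$ is Lipschitz and $NN^\top=\Pi$.

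The matrix $b\triangleq B_0N$ has full column rank, and $B_0=bN^\top$. Define
\begin{align*}
G&=\gamma b^\top Pb,&y_k&=\gamma b^\top Px_k,\\
w&=N^\top\theta,&w_k&=N^\top\hat\theta_k.
\end{align*}
The matrix $G$ is Lipschitz and positive definite. By \eqref{eq:x}, \eqref{eq:law}, and \eqref{eq:taylor}, these variables satisfy \eqref{eq:loop} with
\begin{equation}\label{eq:gh}
\begin{aligned}
|g_k|&\leqslant C|x_k|(1+|\hat\theta_k|),\\
h_k&=\gamma N^\top(\psi_k-B_0^\top Px_k)=O(|x_k|^2).
\end{aligned}
\end{equation}
Since $(I-\Pi)B_0^\top=0$, equations \eqref{eq:sum} and \eqref{eq:taylor} also give
\begin{equation}\label{eq:ker}
|(I-\Pi)\hat\theta_k|\leqslant\frac C{a_k}\sum_{j\leqslant k}a_j|x_j|^2.
\end{equation}

Let $(\bar y_k,\bar w_k)$ be the unperturbed solution. Put
\[
\bar x_k=bG^{-1}\bar y_k,\quad\bar\theta_k=N\bar w_k,\quad\bar\psi_k=B_0^\top P\bar x_k.
\]
Then $\gamma\bar\psi_k=N\bar y_k$. With $\zeta_k\triangleq\theta-\bar\theta_k$ and $\eta_k\triangleq\hat\theta_k-\bar\theta_k$, it follows that
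\begin{gather}
\dot{\bar x}_k=B_0\zeta_k+O(|\bar y_k|),\label{eq:xbar}\\
a_k\eta_k-a_{k-1}\eta_{k-1}=\gamma a_k(\psi_k-\bar\psi_k).\label{eq:eta}
\end{gather}
By \eqref{eq:lin1}, $\|\zeta_k\|_\infty\leqslant C$.

\textbf{\textit{Step 2: A relative composite energy function.}}
We transfer the decay \eqref{eq:lin3} to $x_k$ without assuming any bound on $\hat\theta_k$. Define
\[
H_k\triangleq V(t,x_k)-\bar x_k^\top Px_k+\tfrac12\bar x_k^\top P\bar x_k.
\]
Then $H_k(0)=0$ and $H_k\geqslant c|x_k|^2-C|\bar y_k|^2$. Differentiating and using \eqref{eq:diss} and \eqref{eq:xbar}, we obtain
\begin{align*}
\dot H_k\leqslant{}&(\nabla_xV-P\bar x_k)^\top B(\zeta_k-\eta_k)\\
&-(x_k-\bar x_k)^\top PB_0\zeta_k+C(|x_k|^2+|\bar y_k|^2).
\end{align*}
By \eqref{eq:taylor},
\begin{align*}
B^\top(\nabla_xV-P\bar x_k)&=\psi_k-\bar\psi_k+O(|x_k||\bar y_k|),\\
B_0^\top P(x_k-\bar x_k)&=\psi_k-\bar\psi_k+O(|x_k|^2).
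\end{align*}
The leading terms that contain $\zeta_k$ cancel. Since $\zeta_k$ is bounded,
\begin{align}
\dot H_k\leqslant{}&-(\psi_k-\bar\psi_k)^\top\eta_k+C|x_k||\bar y_k||\eta_k|\nonumber\\
&+C(|x_k|^2+|\bar y_k|^2).\label{eq:Hdot}
\end{align}
Moreover, \eqref{eq:eta} implies
\[
2\gamma a_k^2(\psi_k-\bar\psi_k)^\top\eta_k\geqslant a_k^2|\eta_k|^2-a_{k-1}^2|\eta_{k-1}|^2.
\]

Set
\[
X_k(t)\triangleq\sum_{j\leqslant k}a_j^2|x_j(t)|^2,\qquad Z_k(t)\triangleq a_k^2\int_0^t|\eta_k|^2\diff\tau.
\]
Multiply \eqref{eq:Hdot} by $a_k^2$, sum over the iterations, and integrate. By \eqref{eq:lin3} and Young's inequality, for every $\varepsilon>0$,
\begin{equation}\label{eq:XZ}
X_k(t)+Z_k(t)\leqslant R_k(t)+\varepsilon\sum_{j\leqslant k}\|\bar y_j\|_\infty^2Z_j(t),
\end{equation}
where $R_k(t)\triangleq C_\varepsilon\big(\kappa^{2\alpha-\sigma}+\int_0^tX_k\diff\tau\big)$.

Since $\sigma>1/2$, estimate \eqref{eq:lin2} lets us fix $\varepsilon$ such that $\varepsilon\sum_{j\geqslant0}\|\bar y_j\|_\infty^2\leqslant1/2$. The quantity $R_k$ is nondecreasing in $k$. Hence \eqref{eq:XZ} gives first $\max_{j\leqslant k}Z_j\leqslant2R_k$ and then $X_k\leqslant2R_k$. Gronwall's inequality yields
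\begin{equation}\label{eq:X}
X_k(t)\leqslant C\kappa^{2\alpha-\sigma}.
\end{equation}
Applied with $2k$ in place of $k$, this proves the second bound in \eqref{eq:main}, and hence (C1).

By \eqref{eq:X}, the indices with $2^i\leqslant j+1<2^{i+1}$ contribute at most $C2^{i(\alpha-\sigma)}$ to $\sum_ja_j|x_j|^2$. Since $\sigma<\alpha$, summing over $i$ gives
\begin{equation}\label{eq:S}
\frac1{a_k}\sum_{j\leqslant k}a_j|x_j(t)|^2\leqslant C\kappa^{-\sigma}.
\end{equation}

\textbf{\textit{Step 3: From energy to amplitude.}}
Let $M_k\triangleq\max_{j\leqslant k}\|\hat\theta_j\|_\infty$. The $\psi_j$ are uniformly bounded, so $M_k\leqslant C\kappa$. By \eqref{eq:gh}, \eqref{eq:X}, and \eqref{eq:S}, the quantities in Lemma \ref{lem:pert} satisfy
\[
\mathsf g_k\leqslant C(1+M_k)\kappa^{-\sigma/2},\qquad\mathsf h_k\leqslant C\kappa^{-\sigma}.
\]
We have $\eta_k=N(w_k-\bar w_k)+(I-\Pi)\hat\theta_k$. Thus \eqref{eq:pert}, \eqref{eq:ker}, and \eqref{eq:S} give
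\begin{equation}\label{eq:close}
\|\eta_k\|_\infty\leqslant C(1+M_k)\kappa^{\frac14-\frac\sigma2}+C\kappa^{\frac12-\sigma}.
\end{equation}
Both exponents are negative, and the $\bar\theta_k$ are uniformly bounded. Therefore $\|\hat\theta_k\|_\infty\leqslant C+M_k/2$ for all $k$ beyond a fixed index $k_0$. Together with $M_{k_0}\leqslant C$, this gives $\sup_kM_k\leqslant C$. By \eqref{eq:u}, (C2) follows.

Now \eqref{eq:close} shows that $\|\eta_k\|_\infty\to0$. For continuous $\theta$, Lemma \ref{lem:lin} gives $\bar\theta_k\to Nw=\Pi\theta$ uniformly on the stated intervals, so the same holds for $\hat\theta_k$. Finally, $D(t,0)$ has full column rank, so $\Phi(t,0)\Pi\theta=\Phi(t,0)\theta$. Hence $u_k\to u_d$ uniformly on these intervals.
\end{proof}

\begin{rem}
For $\alpha>1$ we may take $\sigma=1$. The root-mean-square error over trials $k,\ldots,2k$ is then $O(1/k)$, uniformly in $t$. For continuous $\theta$, this order is exact at every $t>0$ with $B_0(t)\theta(t)\ne0$. Indeed, an error of order $o(1/k)$ would give $\hat\theta_k(t)\to0$, by summing \eqref{eq:sum} over dyadic blocks.
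\end{rem}

\subsection{Divergence at and Below the Threshold}

The next theorem shows that $\alpha>1/2$ is necessary for each individual system. It allows some components of $\theta$, such as masses, to be held fixed.

\begin{thm}\label{thm:neg}
Let Assumptions \ref{ass:reset} and \ref{ass:model} hold, and apply \eqref{eq:law} with $\gamma>0$ and $0\leqslant\alpha\leqslant1/2$. Fix a continuous function $\theta^\circ$ and a matrix $E\in\R^{p\times l}$ with $B_0(t)E\ne0$ for all $t$. For all $d$ in a residual subset of $C([0,T];\R^l)$, the parameter $\theta=\theta^\circ+Ed$ gives
\[
\sup_k|\hat\theta_k(t)|=\sup_k|u_k(t)|=\infty
\]
for all $t$ in a residual subset of $[0,T]$.
\end{thm}

\begin{proof}
For a nondegenerate closed interval $\mathcal I\subset[0,T]$ and $R>0$, let $\mathcal A(\mathcal I,R)$ be the set of $d$ for which $|\hat\theta_k|\leqslant R$ on $\mathcal I$ for all $k$. Each $\hat\theta_k$ depends continuously on $d$, so this set is closed. Suppose that it contains the closed ball of radius $\varepsilon$ about some $d$. Steps 1 and 2 derive a contradiction.

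\textbf{\textit{Step 1: A perturbation on a short window.}}
The rank of $B_0$ is constant near a point where it attains its maximum over $\mathcal I$. After shrinking $\mathcal I$, we can therefore define $N$, $G$, $y_j$, and $w_j$ on $\mathcal I$ as in the previous proof. Let $t_*$ be the right endpoint of $\mathcal I$. Since $N(t_*)^\top E\ne0$, there are a unit eigenvector $\xi$ of $G(t_*)$, with eigenvalue $\mu>0$, and a unit vector $d_0$ such that
\[
c_1\triangleq\xi^\top N(t_*)^\top Ed_0>0.
\]

Fix $S>0$ and a continuous $\chi:\R\to[-1,1]$ supported in $[0,S]$. For large $k$, the window $\mathcal W=[t_*-S/(\kappa\mu),t_*]$ lies in $\mathcal I$. Run the learning process again from its first trial with
\[
d'(t)=d(t)+\varepsilon\chi\big(\kappa\mu(t_*-t)\big)d_0.
\]
Primes denote the signals of this second process, and $\Delta$ denotes the second minus the first.

In both processes the estimates are bounded by $R$ on $\mathcal I$. Thus $|\dot x_j|+|\dot x_j'|\leqslant C$ there. By causality, $\Delta x_j=0$ at the left end of $\mathcal W$, so
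\begin{equation}\label{eq:dx}
|\Delta x_j|\leqslant C/\kappa\quad\text{on }\mathcal W\text{ for all }j.
\end{equation}
Put $r_j\triangleq|x_j|+|x_j'|+1/\kappa$. By \eqref{eq:gh}, $|\Delta g_j|\leqslant Cr_j$. The function
\[
\psi-B_0^\top Px=(B-B_0)^\top\nabla_xV+B_0^\top(\nabla_xV-Px)
\]
has Lipschitz constant $O(r)$ on $|x|\leqslant r$, for bounded $r$. Hence \eqref{eq:dx} gives $|\Delta h_j|\leqslant Cr_j/\kappa$ on $\mathcal W$.

\textbf{\textit{Step 2: The scaling limit.}}
On $\mathcal W$, the matrices $G$ and $N$ differ from their values at $t_*$ by $O(1/\kappa)$. Therefore $(\xi^\top\Delta y_j,\xi^\top\Delta w_j)$ solves a scalar loop \eqref{eq:loop} that starts at the left end of $\mathcal W$. This loop has gain $\mu$, target $\varepsilon c_1\chi(\kappa\mu(t_*-t))$, and perturbations of sizes $O(r_j)$ and $O(r_j/\kappa)$.

Lemma \ref{lem:cef} gives $\sum_{j\leqslant k}a_jr_j^2\leqslant Ca_k$. Since $a_j\leqslant a_k$, we get $\mathsf g_k\leqslant C$, and the Cauchy--Schwarz inequality gives $\mathsf h_k\leqslant C\kappa^{-1/2}$. The window has length $O(1/\kappa)$, so the right-hand side of \eqref{eq:pert} is $O(\kappa^{-1/2})$. By \eqref{eq:rep} and \eqref{eq:mh}, as $k\to\infty$,
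\begin{align*}
\xi^\top\Delta w_k(t_*)&=\frac{\varepsilon c_1}{\kappa a_k}\int_0^S\ell_k^{\alpha+1}(s/\kappa)\chi(s)\diff s+o(1)\\
&\to\varepsilon c_1\Gamma(\alpha+1)\int_0^S\mathcal B_{\alpha+1}(s)\chi(s)\diff s.
\end{align*}
The left-hand side is at most $2R$. Taking the supremum over $\chi$ and $S$, we conclude that
\[
\int_0^\infty|\mathcal B_{\alpha+1}(s)|\diff s=2^\alpha\int_0^\infty\frac{|J_{\alpha+1}(s)|}{s^\alpha}\diff s<\infty.
\]
However, $J_\beta(s)=\sqrt{2/(\pi s)}\cos(s-\beta\pi/2-\pi/4)+O(s^{-3/2})$ as $s\to\infty$. The integral therefore diverges for $\alpha\leqslant1/2$, which is the desired contradiction.

Thus every $\mathcal A(\mathcal I,R)$ is nowhere dense. Take $d$ outside the countable union of those sets for which $R$ and the endpoints of $\mathcal I$ are rational. Then $\{t:\sup_k|\hat\theta_k(t)|>R\}$ is open and dense for each $R$. Hence the estimates are unbounded on a residual set of instants.

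\textbf{\textit{Step 3: From estimates to inputs.}}
Fix $t$ with $\sup_k|u_k(t)|<\infty$. We show that $\sup_k|\hat\theta_k(t)|<\infty$, allowing the constants to depend on $t$. Inequality \eqref{eq:ker} needs no rank assumption, so \eqref{eq:cef} gives $|(I-\Pi)\hat\theta_k|\leqslant C$. Also, $B\hat\theta_k=D(u_k-u_f)$ is bounded, and $|\Pi\hat\theta_k|\leqslant C|B_0\hat\theta_k|$. It follows that
\[
|\hat\theta_k|\leqslant C_1+C_1|x_k||\hat\theta_k|
\]
for some constant $C_1$.

Call $k$ good if $C_1|x_k(t)|\leqslant1/2$. Good indices satisfy $|\hat\theta_k|\leqslant2C_1$, and all other indices satisfy $|\psi_k|\leqslant C|x_k|^2$. Unrolling \eqref{eq:law} back to the last good index, or to $-1$ if there is none, gives
\[
|\hat\theta_k|\leqslant2C_1+\frac C{a_k}\sum_{j\leqslant k}a_j|x_j|^2\leqslant C.
\]
The input is therefore unbounded at every instant at which the estimate is.
\end{proof}

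\begin{rem}
For the classical law, this divergence occurs while the tracking error tends to zero uniformly, by Lemma \ref{lem:cef}. Moreover, for each $R$ the set of $d$ with $\sup_k\|u_k\|_\infty>R$ is open and dense. It contains polynomials of arbitrarily small amplitude. Thus, even for polynomial $d$, the input peak admits no bound in terms of $\|d\|_\infty$ when $\alpha\leqslant1/2$.
\end{rem}

\subsection{Regressors That Lose Rank}

Divergence does not require an irregular parameter. Consider a body of unknown constant mass $m$ that moves along a line, $m\dot v_k=u_k$, and tracks a velocity $v_d$. With $x_k=m(v_d-v_k)$, $\varphi=\dot v_d$, $\theta=m$, and $k_d>0$, the standard design is
\begin{equation}\label{eq:line}
u_k=k_dx_k+\varphi\hat\theta_k,\qquad\dot x_k=-k_dx_k+\varphi(\theta-\hat\theta_k),
\end{equation}
with $V=x^2/2$ and $\psi_k=\varphi x_k$. The factor $m$ in $x_k$ only rescales the two gains. Let $\mathcal S$ be the Fr\'echet space of $C^\infty$ functions on $[0,T]$ that vanish to infinite order at $0$. These are the acceleration profiles with a smooth start.

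\begin{thm}\label{thm:smooth}
Fix $m,k_d,\gamma>0$ and $\alpha\geqslant0$, and apply \eqref{eq:law} to \eqref{eq:line} with $x_k(0)=0$. For all $\varphi$ in a residual subset of $\mathcal S$, we have $\sup_k\|\hat\theta_k\|_\infty=\infty$. If $\alpha=0$, then also $\sup_k|u_k(T)|=\infty$ on a residual subset of $\mathcal S$, although (C1) holds.
\end{thm}

\begin{proof}
By scaling, take $\gamma=\theta=1$. The series $X=\sum_ka_kx_kz^k$ solves $\dot X=-(k_d+\lambda\varphi^2)X+\lambda^{\alpha+1}\varphi$, and $\sum_ka_k\hat\theta_kz^k=\lambda\varphi X$. Variation of constants and \eqref{eq:gen} give
\begin{equation}\label{eq:explicit}
\hat\theta_k(t)=\frac{\varphi(t)}{a_k}\int_0^te^{k_d(\tau-t)}\ell_k^{\alpha+1}\Big(\int_\tau^t\varphi^2\Big)\varphi(\tau)\diff\tau.
\end{equation}
The conditions $\sup_k\|\hat\theta_k\|_\infty>R$ and $\sup_k|\varphi(T)\hat\theta_k(T)|>R$ define open subsets of $\mathcal S$. By Lemma \ref{lem:cef}, it suffices to show that the first set is dense, and that the second is dense when $\alpha=0$.

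Profiles $\varphi_0$ that vanish on some interval $[0,t_1]$ and have $\varphi_0(T)\ne0$ are dense in $\mathcal S$. Fix one, and let $\varphi=\varphi_0+\varepsilon\chi$ with $\chi\in C_c^\infty(0,t_1)$. For fixed $\chi$, this tends to $\varphi_0$ in $\mathcal S$ as $\varepsilon\to0$.

\textbf{\textit{Step 1: The estimates.}}
Take $\varepsilon=\kappa^{-1/2}$ and $t=t_1/2$. By \eqref{eq:mh} and \eqref{eq:explicit}, $\hat\theta_k(t)$ tends to
\[
\Gamma(\alpha+1)\chi(t)\int_0^te^{k_d(\tau-t)}\mathcal B_{\alpha+1}\Big(\int_\tau^t\chi^2\Big)\chi(\tau)\diff\tau.
\]
The integral is continuous in $\chi\in L^2(0,t_1)$, and it is positive when $\chi$ is a small positive constant. Every $L^2$ neighborhood of that constant contains functions in $C_c^\infty(0,t_1)$ with arbitrarily large $\chi(t)$. The limit can thus be made larger than $R$, which proves that the first set is dense.

\textbf{\textit{Step 2: The input of the classical law.}}
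Let $\alpha=0$. We may assume that $\varphi_0$ is not in the second set. Put
\[
s_0=\int_0^T\varphi_0^2,\qquad\omega(\tau)=\int_\tau^{t_1}\chi^2,\qquad\varepsilon=(s_0/k)^{1/4}.
\]
At $t=T$, the part of \eqref{eq:explicit} with $\tau\geqslant t_1$ does not depend on $\chi$. The perturbation therefore adds to $\hat\theta_k(T)$ exactly
\begin{equation}\label{eq:added}
\varepsilon\varphi_0(T)\int_0^{t_1}e^{k_d(\tau-T)}\ell_k^1\big(s_0+\varepsilon^2\omega(\tau)\big)\chi(\tau)\diff\tau.
\end{equation}
Uniformly in $\tau$, we have $2\sqrt{k(s_0+\varepsilon^2\omega)}=2\sqrt{ks_0}+\omega+o(1)$. The numbers $2\sqrt{ks_0}$ tend to infinity with gaps that tend to zero. Hence $2\sqrt{ks_0}\to3\pi/4$ modulo $2\pi$ along a subsequence. Along it, \eqref{eq:fejer} shows that \eqref{eq:added} tends to a nonzero constant, independent of $\chi$, times
\[
F(\chi)\triangleq\int_0^{t_1}e^{k_d\tau}\chi(\tau)\cos\Big(\int_\tau^{t_1}\chi^2\Big)\diff\tau.
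\]
The functional $F$ is continuous on $L^2(0,t_1)$. For the function $\chi(\tau)=A\operatorname{sgn}\cos(A^2(t_1-\tau))$, it equals
\[
A\int_0^{t_1}e^{k_d\tau}\big|\cos\big(A^2(t_1-\tau)\big)\big|\diff\tau,
\]
which tends to infinity with $A$. So $F$ is unbounded on $C_c^\infty(0,t_1)$. Choose a smooth $\chi$ for which the limiting change in $\varphi(T)\hat\theta_k(T)$ exceeds $2R$ in magnitude. Then $\varphi$ lies in the second set for all large $k$ in the subsequence.
\end{proof}

Assumption \ref{ass:rank} therefore cannot be dropped from Theorem \ref{thm:pos}. If the regressor is not enlarged as in Remark \ref{rem:rank}, the projection still achieves the first two objectives.

\begin{thm}\label{thm:proj}
Let Assumptions \ref{ass:reset} and \ref{ass:model} hold, and apply \eqref{eq:proj} with $\gamma,\gamma_\rho>0$. Then (C1) and (C2) are achieved. This remains true if $f$, $u_f$, $D$, and $\Phi$ depend on $k$, provided that they satisfy Assumption \ref{ass:model} with the same $V$ and $c_0$ and are bounded on bounded sets uniformly in $k$.
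\end{thm}

\begin{proof}
Write $\rho_*=\|\theta\|_\infty$, $\tilde\theta_k=\theta-\hat\theta_k$, $V_k=V(t,x_k)$, and $\delta_k=(|\hat\theta_{k-1}|-\rho_k)_+$. Saturation shortens $\hat\theta_{k-1}$ radially by $\delta_k$. Expanding the square gives
\[
|\theta-\operatorname{sat}_{\rho_k}(\hat\theta_{k-1})|^2\leqslant|\tilde\theta_{k-1}|^2-2(\rho_k-\rho_*)\delta_k.
\]
By \eqref{eq:proj}, the left-hand side equals $|\tilde\theta_k+\gamma\psi_k|^2$. Since $\dot V_k\leqslant c_0V_k+\psi_k^\top\tilde\theta_k$,
\[
2\gamma(\dot V_k-c_0V_k)\leqslant|\tilde\theta_{k-1}|^2-|\tilde\theta_k|^2-2(\rho_k-\rho_*)\delta_k.
\]
By induction, this rules out finite escape in every trial. The radii are nondecreasing and $\rho_j-\rho_{j-1}=\gamma_\rho\int_0^T\delta_j\diff t$. Comparison of sums with integrals gives
\begin{align*}
2\sum_{j\leqslant k}(\rho_*-\rho_j)_+(\rho_j-\rho_{j-1})&\leqslant\rho_*^2,\\
2\sum_{j\leqslant k}(\rho_j-\rho_*)_+(\rho_j-\rho_{j-1})&\geqslant(\rho_k-\rho_*)_+^2.
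\end{align*}
Multiply the differential inequality by $e^{-c_0t}$, integrate, and sum. The first comparison yields
\begin{multline*}
2\gamma\sum_{j\leqslant k}V_j(t)+2\sum_{j\leqslant k}(\rho_j-\rho_*)_+\int_0^t\delta_j\diff\tau\\
\leqslant e^{c_0T}\big(\|\theta\|_2^2+\rho_*^2/\gamma_\rho\big).
\end{multline*}
Thus the errors are uniformly bounded and tend to zero at each $t$. At $t=T$, the second comparison shows that the radii are bounded. Since $|\hat\theta_k|\leqslant\rho_k+\gamma|\psi_k|$, (C2) holds. The $x_k$ are then uniformly Lipschitz, so their pointwise convergence implies (C1).
\end{proof}

\section{Verification for Spacecraft Tracking}\label{sec:sc}

This section checks the assumptions analytically for the rigid spacecraft of \cite{zmt:26}, written with real six-dimensional vectors. Let $\nu=(\omega,v)$ be the body angular and linear velocity, $u$ the control torque and force, and $d(t)$ the disturbance torque and force. With unknown mass $m>0$ and positive definite inertia $\mathbf J$, put $\mathbf M=\operatorname{diag}(\mathbf J,mI_3)$. The dynamics are
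\[
\mathbf M\dot\nu=\ad_\nu^\top\mathbf M\nu+u+d,\qquad
\ad_\nu\triangleq\begin{bmatrix}\omega^\times&0\\v^\times&\omega^\times\end{bmatrix},
\]
where $\omega^\times$ is the cross-product matrix and the iteration index is omitted.

Let $\mathbf Q=(\mathbf q_0,\mathbf q)$ be the attitude error quaternion and $\mathbf p$ the position error in body coordinates. Define
\begin{gather*}
\mathbf R=(\mathbf q_0^2-|\mathbf q|^2)I_3+2\mathbf q\mathbf q^\top-2\mathbf q_0\mathbf q^\times,\\
\mathbf T=\begin{bmatrix}\mathbf R&0\\-\mathbf p^\times\mathbf R&\mathbf R\end{bmatrix}.
\end{gather*}
For a desired velocity $\nu_d$, put $\nu_r=\mathbf T\nu_d$ and $\mathbf e=(\delta\omega,\delta v)=\nu-\nu_r$. With $\circ$ the quaternion product, the error equations of \cite{zmt:26} become
\begin{gather*}
\dot{\mathbf Q}=\tfrac12\mathbf Q\circ(0,\delta\omega),\qquad\dot{\mathbf p}=\delta v-\delta\omega^\times\mathbf p,\\
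\mathbf M\dot{\mathbf e}=\mathbf n+u-\Phi\theta,
\end{gather*}
where
\begin{align*}
\mathbf n&=\ad_\nu^\top\mathbf M\nu-\ad_{\nu_r}^\top\mathbf M\nu_r+\mathbf M\ad_{\mathbf e}\nu_r,\\
\Phi\theta&=\mathbf M\mathbf T\dot\nu_d-\ad_{\nu_r}^\top\mathbf M\nu_r-d.
\end{align*}
Here $\theta\in\R^{13}$ consists of $m$, the six independent entries of $\mathbf J$, and $d(t)$. The regressor $\Phi$ is known, and its last block is $-I_6$.

For gains $k_p,k_d>0$, choose
\begin{equation}\label{eq:sc}
u=-k_p(\mathbf q,\mathbf p)-k_d\mathbf e+\Phi\hat\theta,\qquad\psi=-\Phi^\top\mathbf e.
\end{equation}
Let $\mathbf 1=(1,0,0,0)$ and $x=(\mathbf Q-\mathbf 1,\mathbf p,\mathbf e)$. The equations are polynomial in $x$, so they are defined on all of $\R^{13}$. They have the form \eqref{eq:x} with $f(t,0)=0$ and $D=-[0\;\;\mathbf M^{-1}]^\top$. Take
\[
V=k_p|\mathbf Q-\mathbf 1|^2+\tfrac12k_p|\mathbf p|^2+\tfrac12\mathbf e^\top\mathbf M\mathbf e.
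\]
The first two terms have derivative $k_p(\mathbf q^\top\delta\omega+\mathbf p^\top\delta v)$. The identity $\ad_{\nu_1}\nu_2=-\ad_{\nu_2}\nu_1$ gives
\[
\mathbf e^\top\mathbf n=(\ad_{\nu_r}\mathbf e)^\top\mathbf M\mathbf e-\mathbf e^\top\mathbf M\ad_{\nu_r}\mathbf e=0.
\]
Hence $\nabla_xV^\top f=-k_d|\mathbf e|^2$, and $B^\top\nabla_xV$ is the signal $\psi$ in \eqref{eq:sc}. If $\dot\nu_d$ is Lipschitz, Assumption \ref{ass:model} holds. Assumption \ref{ass:rank} holds with rank six. Theorem \ref{thm:pos}, and Theorem \ref{thm:neg} with $E=[0\;\;I_6]^\top$, now give the following result.

\begin{cor}
Fix the mass, the inertia, positive gains, and a reference with Lipschitz $\dot\nu_d$. Apply \eqref{eq:sc} and \eqref{eq:law} with $x_k(0)=0$ and an iteration-invariant disturbance $d$.
\begin{enumerate}
\item If $\alpha>1/2$ and $d$ is bounded and measurable, then the position, attitude, and velocity errors tend to zero uniformly, and the force and torque are uniformly bounded. If $d$ is continuous, then
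\[
u_k\to\mathbf M\dot\nu_d-\ad_{\nu_d}^\top\mathbf M\nu_d-d
\]
uniformly on $[t_0,T]$ for every $t_0\in(0,T)$.
\item If $0\leqslant\alpha\leqslant1/2$, then $\sup_k\|u_k\|_\infty=\infty$ for a residual set of continuous $d$.
\end{enumerate}
\end{cor}

\begin{rem}
The controller \eqref{eq:sc} is continuous and learns the force and torque profiles. The relay controller of \cite{zmt:26} learns a dominating gain instead. This lets it reject bounded disturbances that change arbitrarily between trials, which our results do not cover.
\end{rem}

\section{Conclusions}\label{sec:con}

Under Assumptions \ref{ass:reset}--\ref{ass:rank}, the pointwise adaptive law with forgetting factor $k/(k+\alpha)$ has bounded inputs for every continuous parameter if and only if $\alpha>1/2$. Above this threshold, it also learns the ideal input uniformly away from the initial instant. The unboundedness of classical adaptive ILC is thus a property of the law, and no better energy function can remove it. When the regressor loses rank, divergence occurs even for smooth data and a constant parameter, and a self-adjusting projection restores boundedness.

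The results concern continuous-time trials with exact resetting and noise-free measurements. We have not determined whether, under constant rank, the classical law is bounded for each fixed smooth parameter.

\appendices

\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}
\begin{proof}
Along $\dot Y=-\lambda GY$, the derivative of $Y^*G^{-1}Y$ is at most $(C-2\operatorname{Re}\lambda)|Y|^2$. Since $\operatorname{Re}\lambda>0$, this gives
\[
|U(t,\tau)|\leqslant Ce^{-c(t-\tau)\operatorname{Re}\lambda}.
\]
On $|z|=\varrho$, we have $|\lambda|\leqslant2\kappa$ and
\[
\operatorname{Re}\lambda=\frac12+\frac{1-\varrho^2}2|\lambda|^2\geqslant\frac{|\lambda|^2}{4\kappa}.
\]
Therefore $|\lambda|^2/\Lambda^2\leqslant4+4(t-\tau)\operatorname{Re}\lambda$, and so $|U|\leqslant C\exp(-c|\lambda|^2/\Lambda^2)$. It follows that $|\lambda^\beta U|\leqslant C\min\{\Lambda,|\lambda|\}^\beta$. Since $\varrho\geqslant1/2$, we also have $|1-z|^2\geqslant4\varrho\sin^2(\vartheta/2)\geqslant2\vartheta^2/\pi^2$. This proves \eqref{eq:circle}.

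For $s>1$,
\[
\int_\R\min\{\Lambda,1/|\vartheta|\}^s\diff\vartheta=\frac{2s}{s-1}\Lambda^{s-1}.
\]
Also, $\varrho^{-j}\leqslant2$ for $j\leqslant k$. Apply \eqref{eq:circle} with exponent $\beta+1$ to \eqref{eq:kernel}. Parseval's identity, with $s=2\beta+2$, gives \eqref{eq:K2}. Cauchy's coefficient formula, with $s=\beta+1$, gives \eqref{eq:Kinf}.
\end{proof}

\section{Proof of Lemma \ref{lem:pert}}\label{app:pert}
\begin{proof}
Fix $k$. We may set $g_j=h_j=0$ for $j>k$. Let $Y$, $W$, $\hat g$, and $\hat h$ be the power series with coefficients $a_jy_j$, $a_jw_j$, $a_jg_j$, and $a_jh_j$. Coefficient by coefficient, \eqref{eq:loop} is equivalent to
\[
\dot Y=G(\lambda^{\alpha+1}w-W)+\hat g,\qquad W=\lambda(Y+\hat h),
\]
with $Y(0)=0$. This linear equation has a solution that is holomorphic in $|z|<1$, and its coefficients are the unique solution of \eqref{eq:loop}. Variation of constants gives
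\begin{equation}\label{eq:W}
W(t)=\lambda\hat h(t)+\int_0^tU\big[\lambda^{\alpha+2}Gw+\lambda\hat g-\lambda^2G\hat h\big]\diff\tau.
\end{equation}
The coefficient of $z^k$ yields \eqref{eq:rep} and
\begin{multline*}
a_k(w_k-\bar w_k)(t)=\sum_{j\leqslant k}a_jh_j(t)\\
+\int_0^t\sum_{j\leqslant k}a_j\big[K_{k-j}^0g_j-K_{k-j}^1Gh_j\big]\diff\tau.
\end{multline*}
By the Cauchy--Schwarz inequality, \eqref{eq:K2}, and \eqref{eq:Kinf}, the integrand is bounded by $Ca_k(\Lambda^{1/2}\mathsf g_k+\Lambda\mathsf h_k)$. Since $\Lambda\leqslant(\kappa/(t-\tau))^{1/2}$, integration gives \eqref{eq:pert}.
\end{proof}

\section{Proof of Lemma \ref{lem:lin}}\label{app:lin}
\begin{proof}
First consider the unperturbed loop with $\alpha=0$, and denote its solution by $(y_j^0,w_j^0)$. Since $y_j^0=w_j^0-w_{j-1}^0$,
\[
2(y_j^0)^\top(w-w_j^0)\leqslant|w-w_{j-1}^0|^2-|w-w_j^0|^2.
\]
Thus $\mathcal E=\sum_{j\leqslant k}(y_j^0)^\top G^{-1}y_j^0$ satisfies $\dot{\mathcal E}\leqslant C\mathcal E+|w|^2$ for every $k$, which gives
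\begin{equation}\label{eq:flux}
\sum_{j\geqslant0}|y_j^0(t)|^2\leqslant C\int_0^t|w|^2\diff\tau.
\end{equation}

Now fix $k$ and $t$. For integers $i\geqslant0$ with $2^i\leqslant1+\kappa t$, let
\[
I_i=\{\tau\in[0,t]:2^i\leqslant1+\kappa(t-\tau)<2^{i+1}\}.
\]
These intervals partition $[0,t]$. The interval $I_i$ has length at most $2^i/\kappa$. At its right endpoint $t_i$, the scale in Lemma \ref{lem:kernel} is $\Lambda=\kappa2^{-i/2}$. Put $m_i=\sup_{I_i}|w|$ and
\[
F_i(z)=\lambda\int_{I_i}U(t_i,\tau)G(\tau)w(\tau)\diff\tau.
\]
This is the generating series of $y_j^0(t_i)$ for the target that equals $w$ on $I_i$ and zero elsewhere. By \eqref{eq:flux}, its coefficients have $\ell^2$ norm at most $C(2^i/\kappa)^{1/2}m_i$. By \eqref{eq:W},
\begin{align*}
\sum_ja_j\bar w_j(t)z^j&=\sum_i\lambda^{\alpha+1}U(t,t_i)F_i(z),\\
\sum_ja_j\bar y_j(t)z^j&=\sum_i\lambda^\alpha U(t,t_i)F_i(z).
\end{align*}
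Bound the coefficient of $z^k$ in each product by the Cauchy--Schwarz inequality and \eqref{eq:K2}, with $\beta=\alpha$ and $\beta=\alpha-1>-1/2$, respectively. We obtain
\begin{align}
|\bar w_k(t)|&\leqslant C\sum_i2^{-i(2\alpha-1)/4}m_i,\label{eq:shell}\\
|\bar y_k(t)|&\leqslant C\kappa^{-1}\sum_i2^{i(3-2\alpha)/4}m_i.\nonumber
\end{align}
Parseval's identity on $|z|=\varrho$ and \eqref{eq:circle} also give
\[
\Big(\sum_{j\leqslant k}a_j^2|\bar y_j(t)|^2\Big)^{1/2}\leqslant C\kappa^{\alpha-1/2}\sum_i2^{i(1-\alpha)/2}m_i.
\]
Since $\alpha>1/2$, \eqref{eq:shell} proves \eqref{eq:lin1}. In the other two sums, write $2^{-i\alpha/2}=2^{-i\sigma/2}2^{-i(\alpha-\sigma)/2}$, and use $2^i\leqslant C\kappa$ and $\sigma\leqslant1$. These sums are at most $C\kappa^{(3-2\sigma)/4}\|w\|_\infty$ and $C\kappa^{(1-\sigma)/2}\|w\|_\infty$, respectively. This proves \eqref{eq:lin2} and \eqref{eq:lin3}.

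Finally, $\lambda\int_0^tU(t,\tau)G(\tau)\diff\tau=I-U(t,0)$. A constant target $w_*$ therefore gives $\bar w_k(t)=w_*-a_k^{-1}K_k^\alpha(t,0)w_*$. Let $w$ be continuous with modulus of continuity $\Omega$. Take $w_*=w(t)$, use \eqref{eq:Kinf}, and apply \eqref{eq:shell} to $w-w_*$. This gives
\begin{multline*}
|\bar w_k(t)-w(t)|\leqslant\frac{C|w(t)|}{(1+\kappa t)^{\alpha/2}}\\
+C\sum_{i\geqslant0}2^{-i(2\alpha-1)/4}\,\Omega(2^{i+1}/\kappa).
\end{multline*}
The sum does not depend on $t$ and tends to zero by dominated convergence. The first term tends to zero uniformly on $[t_0,T]$, and uniformly on $[0,T]$ if $w(0)=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:cef}}\label{app:cef}
\begin{proof}
Write $\tilde\theta_k=\theta-\hat\theta_k$ and $V_k=V(t,x_k)$. Then $\dot V_k\leqslant c_0V_k+\psi_k^\top\tilde\theta_k$. By \eqref{eq:law},
\[
\tilde\theta_k+\gamma\psi_k=q_k\tilde\theta_{k-1}+(1-q_k)\theta.
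\]
Convexity of the squared norm gives
\[
2\gamma(\dot V_k-c_0V_k)\leqslant q_k|\tilde\theta_{k-1}|^2+(1-q_k)|\theta|^2-|\tilde\theta_k|^2.
\]
If $\hat\theta_{k-1}$ is continuous, this bounds $V_k$ on the maximal interval of existence. By induction, each trial has a unique solution on $[0,T]$, and each $\hat\theta_k$ is continuous. Multiplying by $a_ke^{-c_0t}$, summing, and integrating, we get
\[
2\gamma\sum_{j\leqslant k}a_jV_j(t)+a_k\int_0^t|\tilde\theta_k|^2\diff\tau\leqslant a_ke^{c_0T}\|\theta\|_2^2.
\]
The term $j=k$ confines all errors to a fixed ball. On this ball $V\geqslant c|x|^2$, and \eqref{eq:cef} follows.

If $\alpha=0$, then \eqref{eq:cef} gives $x_k(t)\to0$ for each $t$. The last display also bounds $\|\tilde\theta_k\|_2$, and hence $\|\dot x_k\|_2$. The errors are thus equicontinuous, and (C1) follows.
\end{proof}

\end{document}
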